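# Removing the Squared Norm Regularizer from Calibrated Multi-Task Feature Learning Is PosSLP-Hard

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Calibrated multi-task feature learning estimates shared features together with a separate noise level for each task. Gong, Zhou, Fan and Ye made it amenable to fast dual algorithms by adding a squared norm regularizer with weight $\lambda_2$, and observed little change in prediction performance. In this paper, we ask how small $\lambda_2$ must be for their variant to reproduce the fitted values of the original model. We show that the worst-case answer is doubly exponential: with two tasks and a common, polynomially conditioned data matrix with $d$ features, every $\lambda_2\ge 2^{-2^{(d-15)/4}}$ can give a constant relative error. We give an upper bound of the same doubly exponential form. Moreover, approximating the calibrated fitted values to constant relative accuracy, by any method, is as hard as finding the sign of an integer computed by an arithmetic circuit (PosSLP). Both lower bounds hold throughout any prescribed compact range of the sparsity parameter, and both persist under noise in the responses. In contrast, a polynomially small $\lambda_2$ suffices after a slight random reweighting of the tasks.

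**Categories and Subject Descriptors**

G.1.6 [**Numerical Analysis**]: Optimization—*Convex programming*

**Keywords**

Multi-task learning; calibration; dual problem; regularization; computational complexity

## 1. INTRODUCTION

Multi-task feature learning fits several regression tasks with a common set of features. To accommodate different noise levels, Liu et al. [13] give each task the square-root loss [4]. The resulting calibrated model weights each task by the inverse of its own residual norm. Gong et al. [9] add a squared norm regularizer to this model. The dual then becomes a smooth problem over a product of balls, which they call a piecewise sphere, and accelerated gradient methods apply.

However, the added term changes the estimator. Gong et al. find experimentally that the two versions predict about equally well, but their convergence analysis concerns only the modified problem. For the non-calibrated least squares loss, the passage back to the original problem is routine, because a weight $\lambda_2$ moves the fitted values by $O(\sqrt{\lambda_2})$. That argument uses the curvature of the loss. The square-root loss has no curvature in the direction that rescales a residual, which is exactly the direction that changes an estimated noise level. It is therefore natural to ask whether the regularizer can be removed at a reasonable cost. To our knowledge, this question has not been studied.

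In this paper, we answer it as follows. (1) With two tasks sharing one data matrix, approximating the calibrated fitted values to constant relative accuracy is PosSLP-hard. It is even hard to tell which task the model declares noiseless. (2) Without any complexity assumption, $\lambda_2$ may have to be doubly exponentially small, and such a choice always suffices. (3) Both lower bounds hold for a whole interval of sparsity parameters and a whole ball of responses. (4) A random reweighting of the tasks restores an $O(\sqrt{\lambda_2})$ bound for all data. The hardness needs all three of its ingredients: the fitted values are computable in polynomial time if there is one task, if the loss is not calibrated, or if $\lambda_2>0$.

Section 2 fixes the notation. Section 3 proves the worst-case results and discusses earlier work. Section 4 analyzes random task weights, and Section 5 concludes.

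## 2. PRELIMINARIES

Task $i\in\{1,\cdots,m\}$ has a data matrix $X_i\in\mathbb R^{n_i\times d}$ and a response $\mathbf y_i\in\mathbb R^{n_i}$. The weight matrix $W\in\mathbb R^{d\times m}$ has columns $\mathbf w_i$ and rows $\mathbf w^j$, and $\|W\|_{1,2}=\sum_j\|\mathbf w^j\|$. For $\lambda_1>0$ and $\lambda_2\ge0$, consider

$$\min_W\Big\{\sum_{i=1}^m\|X_i\mathbf w_i-\mathbf y_i\|+\lambda_1\|W\|_{1,2}+\frac{\lambda_2}{2}\|W\|_F^2\Big\}.\tag{1}$$

A minimizer for $\lambda_2=0$ is called a *calibrated solution*. The case $\lambda_2>0$ is the variant in [9]. We write $\mathbf r_i=\mathbf y_i-X_i\mathbf w_i$ and $\sigma_i=\|\mathbf r_i\|$, so that $\sigma_i/\sqrt{n_i}$ is the estimated noise level. The *fit* is the concatenation of the vectors $X_i\mathbf w_i$. Computing the fit to accuracy $\epsilon$ means returning a vector within distance $\epsilon$ of the fit of some minimizer.

By subdifferential calculus, $W$ solves Eq. (1) if and only if there are dual vectors $\boldsymbol\theta_i$ with

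$$\|\boldsymbol\theta_i\|\le1,\qquad \mathbf r_i=\sigma_i\boldsymbol\theta_i,\tag{2}$$

$$\|\mathbf u^j\|\le b_j,\qquad\langle\mathbf u^j,\mathbf w^j\rangle=b_j\|\mathbf w^j\|,\qquad b_j=\lambda_1+\lambda_2\|\mathbf w^j\|,\tag{3}$$

where $\mathbf u^j$ is the $j$-th row of $[X_1^T\boldsymbol\theta_1,\cdots,X_m^T\boldsymbol\theta_m]$. Our dual vectors have the opposite sign to those in [9].

For rational data, the ellipsoid method reaches an objective gap $\eta$ in time polynomial in the input length and $\log(1/\eta)$ [10]. If $\lambda_2>0$, the gap is at least $\lambda_2/2$ times the squared distance to the minimizer. If the loss is replaced by $\sum_i\|\mathbf r_i\|^2$, the gap is at least the squared distance to the optimal fit. Thus three of the four models compared in [9] have fits computable in polynomial time. The remaining one is Eq. (1) with $\lambda_2=0$. Appendix B gives a polynomial-time algorithm for it when $m=1$.

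A *straight-line program* of length $L$ is a sequence $a_0=1,a_1,\cdots,a_L$ in which each new term is specified as the sum, difference or product of two earlier terms. **PosSLP** is the problem of deciding whether $a_L>0$. It captures polynomial-time computation with unit-cost exact arithmetic, and the sum-of-square-roots problem reduces to it [1]. No polynomial-time algorithm for it is known. Replacing the output by $2a_L-1$, we may assume that it is nonzero.

## 3. THE COST OF REMOVING THE REGULARIZER

Until Theorem 3, we take $m=2$ and $X_1=X_2=X$. We combine the two tasks into complex vectors, writing $\mathbf y=\mathbf y_1+\mathrm i\mathbf y_2$ and similarly $\mathbf w,\mathbf r,\boldsymbol\theta$. The inner product is $\langle\mathbf x,\mathbf x'\rangle=\operatorname{Re}\sum_k\bar x_kx'_k$. The matrix $X$ stays real, and $\|W\|_{1,2}=\|\mathbf w\|_1$. Define the *imbalance*

$$\Delta(\mathbf x)=\|\operatorname{Re}\mathbf x\|^2-\|\operatorname{Im}\mathbf x\|^2=\operatorname{Re}\sum_kx_k^2.$$

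Our construction rests on one consequence of the piecewise sphere constraint. If $\Delta(\boldsymbol\theta)>0$, however slightly, then $\|\boldsymbol\theta_2\|<1$, and Eq. (2) forces $\sigma_2=0$.

We build $X$ from two blocks. A *circuit block* contributes a tiny imbalance with the sign of $a_L$. A *switch block* contributes no imbalance when $\lambda_2=0$, but keeps $\sigma_1+\sigma_2$ large.

Fix an integer $\kappa\ge600$ and let $\lambda_1\in[300,\kappa/2]$. The construction has a small parameter $\rho$, on which the number of features $d$ does not depend. We write $O^*(x)$ for a quantity bounded in magnitude by $Cd^Cx$, where $C$ depends only on $\kappa$. We take $\rho=d^{-C'}$, where the integer constant $C'$ is chosen last and is sufficiently large.

### 3.1 The Circuit Block

The block has *registers* $k=0,\cdots,K$, each holding two complex variables $z_k,z_k'$. We collect them in a vector $\mathbf z$ and describe the features as linear forms in $\mathbf z$ with rational coefficients.

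Register $0$ has the three forms $z_0$, $z_0'$ and $(3z_0+4z_0')/5$. Every other register has four forms: $z_k$, $z_k'$, one *gate*, and the *twin* of that gate. The twin is obtained by the simultaneous substitution $z\mapsto z'$, $z'\mapsto-z$ in all registers. With $p,q<k$, the available gates are

$$\begin{aligned}
\text{input }(k=1):\quad& z_0'+z_1-(z_0\cos\varepsilon+z_0'\sin\varepsilon),\\
\text{sum or difference}:\quad& z_0'+z_k-z_p\mp(z_q-z_0),\\
\text{product}:\quad& z_k-z_0-(z_p'+z_q'-z_0').
\end{aligned}\tag{4}$$

Here $\varepsilon=2\arctan\rho$, so $\cos\varepsilon$ and $\sin\varepsilon$ are rational.

Suppose that $z_k=e^{\mathrm i\varphi_k}$ and $z'_k=\mathrm iz_k$, with small angles and $\varphi_0=0$. Requiring a gate to have modulus one then gives $\varphi_k\approx\varphi_p\pm\varphi_q$ or $\varphi_k\approx\varphi_p\varphi_q$. The following lemma, proved in Appendix A, makes this precise.

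**LEMMA 1.** *There is an absolute constant $C_0$ with the following property. Given a program of length $L\ge0$ with $a_L\ne0$ and an integer $\ell\ge2L+C_0$, one can assign gates to $K=\ell+1+O(L^2)$ registers in time polynomial in $L$ and $\ell$, so that:*

*(a) The arguments of every sum or difference gate are product registers.*

*(b) For $\rho\le1/C_0$, there are angles $\varphi_0=0$ and $|\varphi_k|\le2\rho$ such that every form has modulus one at the point $\mathbf z^\star$ given by $z_k=e^{\mathrm i\varphi_k}$, $z_k'=\mathrm ie^{\mathrm i\varphi_k}$.*

*(c) The last angle $\varphi=\varphi_K$ has the sign of $a_L$. If $L=0$, then $K=\ell+1$ and $0<\varphi\le2^{-2^\ell}$.*

To read the output, let $\boldsymbol\zeta$ be the vector $\mathbf z$ with its coordinate $z_0$ replaced by $z_0+z_0'-z_K'$. This is an invertible real change of coordinates. At $\mathbf z^\star$ we have $z_k^2+z_k'^2=0$ for every $k$, so the corresponding vector $\boldsymbol\zeta^\star$ satisfies

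$$\sum_k(\zeta_k^\star)^2=\big(1-\mathrm i(e^{\mathrm i\varphi}-1)\big)^2-1=2\varphi+O(\varphi^2).\tag{5}$$

Denote the forms by $u_1,\cdots,u_J$, where $J=4K+3$. Let $Z$ be the real matrix with $(Z^T\boldsymbol\zeta)_j=u_j(\mathbf z)$. Let $\tilde{\mathbf z}$ be the point with $z_k=1$ and $z_k'=\mathrm i$ for all $k$, and put $\tilde{\mathbf g}=Z[u_1(\tilde{\mathbf z}),\cdots,u_J(\tilde{\mathbf z})]^T$.

We next show that any linear objective near $\tilde{\mathbf g}$ makes the convex constraints carry out the computation.

**LEMMA 2.** *Let $\|\mathbf g-\tilde{\mathbf g}\|\le2\rho$ and $1\le R_j\le1+\tau$, where $0\le\tau\le\sqrt\rho$. If $\boldsymbol\zeta$ maximizes $\langle\mathbf g,\boldsymbol\zeta\rangle$ subject to $|(Z^T\boldsymbol\zeta)_j|\le R_j$ for all $j$, then*

$$\Delta(\boldsymbol\zeta)=2\varphi\big(1+O^*(\rho^{1/4})\big)+O^*(\tau).$$

PROOF. We work in the $\mathbf z$ coordinates. Define $h_j(\mathbf x)=\langle u_j(\mathbf z^\star),u_j(\mathbf x)\rangle$. We first claim that, for an absolute constant $C$,

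$$\|\mathbf x\|_\infty\le C\max_j|h_j(\mathbf x)|\qquad\text{whenever }x_0\text{ is real.}\tag{6}$$

To see this, temporarily replace $\mathbf z^\star$ by $\tilde{\mathbf z}$ and $\varepsilon$ by $0$. The functionals of the forms $z_k,z_k'$ are then $\operatorname{Re}x_k$ and $\operatorname{Im}x_k'$. Given these, the third form of register $0$ determines $\operatorname{Re}x_0'$. An input or product gate determines $\operatorname{Im}x_k$ from the quantities found so far, and its twin determines $\operatorname{Re}x_k'$. By Lemma 1(a), the sum and difference gates and their twins determine the remaining coordinates in one further step.

Each coordinate is therefore a combination of boundedly many $h_j(\mathbf x)$ with bounded coefficients. Restoring $\mathbf z^\star$ and $\varepsilon$ changes each $h_j(\mathbf x)$ by $O(\rho)\|\mathbf x\|_\infty$, which proves Eq. (6).

Write the maximizer as $e^{\mathrm i\psi}\mathbf z$ with $z_0\ge0$ and $|\psi|\le\pi$. Every coordinate is one of the forms, so $\|\mathbf z\|_\infty\le2$. The objective equals $\sum_jh_j$ plus a linear functional of norm $O^*(\rho)$. Comparing with the feasible point $\mathbf z^\star$ gives

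$$\sum_jh_j(e^{\mathrm i\psi}\mathbf z)\ge J-O^*(\rho).$$

Each term is at most $1+\tau$, and one of them is $z_0\cos\psi$. Hence $\cos\psi\ge1-O^*(\sqrt\rho)$, and so $\psi=O^*(\rho^{1/4})$.

Now let $\mathbf x=\mathbf z-\mathbf z^\star$. Comparing with the feasible point $e^{\mathrm i\psi}\mathbf z^\star$ gives $\sum_jh_j(\mathbf x)\ge-O^*(\rho^{1/4})\|\mathbf x\|_\infty$. Feasibility gives $h_j(\mathbf x)\le\tau$ for every $j$. Therefore

$$\sum_j|h_j(\mathbf x)|\le2J\tau+O^*(\rho^{1/4})\|\mathbf x\|_\infty.$$

By Eq. (6), $\|\mathbf x\|_\infty=O^*(\tau)$. Thus $\boldsymbol\zeta=e^{\mathrm i\psi}\boldsymbol\zeta^\star+O^*(\tau)$, and Eq. (5) completes the proof. □

### 3.2 The Switch Block

Let $\mathbf v=(1,\mathrm i)^T$, and let $\mathcal E$ consist of the four unit column vectors

$$(1,0)^T,\quad(0,1)^T,\quad(3/5,4/5)^T,\quad(-4/5,3/5)^T.$$

The switch block $X_{\mathsf s}\in\mathbb R^{4\times8}$ has the columns $(\mathbf e;\pm\kappa\mathbf e)$ for $\mathbf e\in\mathcal E$, where a semicolon denotes stacking. The full instance is

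$$X=\begin{bmatrix}X_{\mathsf s}&0\\0&\rho^{-3}Z\end{bmatrix},\qquad\tilde{\mathbf y}=(\mathbf v;\ 30\kappa\mathrm i\mathbf v;\ \rho\tilde{\mathbf g}),\qquad\|\mathbf y-\tilde{\mathbf y}\|\le\rho^2.\tag{7}$$

The response $\mathbf y$ is any point of this ball. Subscripts $\mathsf s$ and $\mathsf c$ denote the switch and circuit parts of a vector.

Every vector in $\mathbb C^2$ has an orthogonal decomposition $\alpha\mathbf v+\beta\bar{\mathbf v}$, and its imbalance is $4\operatorname{Re}(\alpha\beta)$. For $\mathbf x\in\mathbb C^4$, let $\mathbf x^-$ be the projection that keeps only the $\bar{\mathbf v}$ components of its two halves. Then

$$\Delta(\mathbf x)=2\langle\mathbf x^-,\bar{\mathbf x}\rangle.\tag{8}$$

**LEMMA 3.** *Let $0\le\lambda_2\le\sqrt\rho$. For the data in Eq. (7), every pair $(\mathbf w,\boldsymbol\theta)$ satisfying Eqs. (2), (3) has the following properties:*

*(a) $1\le\sigma_1+\sigma_2\le5$;*

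*(b) $\|\boldsymbol\theta_{\mathsf s}^-\|=O^*(\lambda_2)$;*

*(c) $\Delta(\boldsymbol\theta_{\mathsf c})=\rho^6\lambda_1^2\big[2\varphi(1+O^*(\rho^{1/4}))+O^*(\lambda_2)\big]$.*

PROOF. (a) Give the feature $(\mathbf e;\pm\kappa\mathbf e)$ the coefficient $\pm\frac{15}{2}\mathrm i\,\mathbf e^T\mathbf v$, and give all circuit features the coefficient zero. This vector has $\ell_1$ norm $60$. Since $\sum_{\mathbf e}\mathbf e\mathbf e^T=2I$, its residual is $(\mathbf v;0;0)+O^*(\rho)$. Hence the minimizer satisfies

$$\sigma_1+\sigma_2+\lambda_1\|\mathbf w\|_1\le2+60\lambda_1+O^*(\sqrt\rho).\tag{9}$$

In particular, $\|\mathbf w\|_1\le61$, so $\lambda_1\le b_j\le\lambda_1+61\lambda_2$.

For $\alpha\in\{0,2\}$, let $\beta=\sqrt{\lambda_1^2-\alpha^2}/\kappa\le1/2$ and $\boldsymbol\theta'=(\alpha\mathbf v;\mathrm i\beta\mathbf v;0)$. Then $\|X^T\boldsymbol\theta'\|_\infty=\lambda_1$, and both the real and imaginary parts of $\boldsymbol\theta'$ have norm $\nu=\sqrt{\alpha^2+\beta^2}$. It follows that

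$$\lambda_1\|\mathbf w\|_1\ge\langle\boldsymbol\theta',\mathbf y-\mathbf r\rangle\ge2\alpha+60\sqrt{\lambda_1^2-\alpha^2}-\nu(\sigma_1+\sigma_2)-O^*(\rho^2).$$

Combining this with Eq. (9), we obtain

$$(1-\nu)(\sigma_1+\sigma_2)\le2-2\alpha+60\alpha^2/\lambda_1+O^*(\sqrt\rho).$$

For $\alpha=0$ we have $\nu\le1/2$, which gives the upper bound. For $\alpha=2$ we have $2\le\nu<2.1$, and the right side is at most $-1.2+O^*(\sqrt\rho)$, which gives the lower bound.

(b) Write $\boldsymbol\theta_{\mathsf s}=(\mathbf f_1;\mathbf f_2)$ and fix a sign. Let $\mathbf f=\mathbf f_1\pm\kappa\mathbf f_2$ and $\mathbf g=\sum_{\mathbf e}w^{\pm,\mathbf e}\,\mathbf e$, where $w^{\pm,\mathbf e}$ is the coefficient of $(\mathbf e;\pm\kappa\mathbf e)$. Decompose

$$\mathbf f=F\mathbf v+F'\bar{\mathbf v},\qquad\mathbf g=G\mathbf v+G'\bar{\mathbf v}.$$

If $\mathbf y_{\mathsf s}-\mathbf r_{\mathsf s}=(\mathbf x_1;\mathbf x_2)$, then $\mathbf g=(\mathbf x_1\pm\mathbf x_2/\kappa)/2$. By (a), $\|\mathbf y-\mathbf r-\tilde{\mathbf y}\|\le6$. Thus $\mathbf g$ lies within $3\sqrt2$ of $\frac12(1\pm30\mathrm i)\mathbf v$, which gives $|G|\ge12$ and $|G'|\le3$.

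By Eq. (3) and $|\mathbf e^T\mathbf v|=1$, we have

$$2|G||F|+2|G'||F'|\ge\langle\mathbf g,\mathbf f\rangle\ge\lambda_1\sum_{\mathbf e}|w^{\pm,\mathbf e}|\ge2\lambda_1|G|.$$

Hence

$$|F|+\tfrac14|F'|\ge\lambda_1.\tag{10}$$

On the other hand,

$$|\mathbf e^T\mathbf f|^2=|F|^2+|F'|^2+2\operatorname{Re}\big((\mathbf e^T\mathbf v)^2F\overline{F'}\big).$$

The four numbers $(\mathbf e^T\mathbf v)^2$ are $\pm1$ and $\pm((3+4\mathrm i)/5)^2$. Every point of the unit circle is within angle $\arccos(3/5)$ of one of them. Therefore

$$|F|+\tfrac35|F'|\le\max_{\mathbf e}|\mathbf e^T\mathbf f|\le\lambda_1+61\lambda_2.\tag{11}$$

Eqs. (10), (11) give $|F'|=O(\lambda_2)$ for both signs, which proves (b).

(c) Put $\boldsymbol\zeta=\boldsymbol\theta_{\mathsf c}/(\rho^3\lambda_1)$. By Eq. (3), it maximizes $\langle\mathbf y_{\mathsf c}-\mathbf r_{\mathsf c},\boldsymbol\zeta\rangle$ subject to $|(Z^T\boldsymbol\zeta)_j|\le b_j/\lambda_1$. These radii lie in $[1,1+\lambda_2]$.

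Feasibility gives $\|\boldsymbol\zeta\|=O^*(1)$, so $\|\mathbf r_{\mathsf c}\|\le5\|\boldsymbol\theta_{\mathsf c}\|=O^*(\rho^3)$. Hence $(\mathbf y_{\mathsf c}-\mathbf r_{\mathsf c})/\rho$ is within $2\rho$ of $\tilde{\mathbf g}$, and Lemma 2 applies with $\tau=\lambda_2$. □

### 3.3 Hardness and the Size of the Regularizer

We call a family of pairs $(X,\tilde Y)\in\mathbb Q^{n\times d}\times\mathbb Q^{n\times2}$ *polynomially bounded* if $X$ has full row rank, and its condition number and all numerators and denominators in $X,\tilde Y$ are bounded by a fixed polynomial in $d$.

**THEOREM 1.** *Fix a compact interval $\Lambda\subset(0,\infty)$. There are a constant $c>0$ and a polynomial-time map from straight-line programs to polynomially bounded pairs $(X,\tilde Y)$ with the following property. For every $\lambda_1\in\Lambda$ and every $Y=[\mathbf y_1,\mathbf y_2]$ with $\|Y-\tilde Y\|_F\le d$, every calibrated solution satisfies*

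$$\begin{aligned}\sigma_1\ge c\|Y\|_F,\quad\sigma_2=0&\qquad\text{if }a_L>0,\\ \sigma_2\ge c\|Y\|_F,\quad\sigma_1=0&\qquad\text{otherwise.}\end{aligned}$$

*In particular, computing the calibrated fit to accuracy $c\|Y\|_F/3$ is PosSLP-hard.*

PROOF. Make the output nonzero, and use Eq. (7) with $\ell=2L+\lceil C_0\rceil$ and $\lambda_2=0$. Lemma 3(b) and Eq. (8) give $\Delta(\boldsymbol\theta_{\mathsf s})=0$. By Lemma 3(c) and Lemma 1(c), $\Delta(\boldsymbol\theta)$ has the sign of $a_L$.

If this sign is positive, then $\|\boldsymbol\theta_2\|<\|\boldsymbol\theta_1\|\le1$. Eq. (2) gives $\sigma_2=0$, and Lemma 3(a) gives $\sigma_1\ge1$. The negative case is symmetric. Since $\|\mathbf y\|\le50\kappa$, we may take $c=1/(100\kappa)$.

It remains to rescale. Choose a rational $\alpha>0$ and the integer $\kappa$ so that $\Lambda\subset[300\alpha,\kappa\alpha/2]$. Multiply $X$ by $\alpha$ and the responses by $\beta=d/\rho^2$. Substituting $W=(\beta/\alpha)W'$ turns the rescaled problem into the problem of Eq. (7), with parameters

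$$\lambda_1/\alpha\qquad\text{and}\qquad\lambda_2\beta/\alpha^2.\tag{12}$$

The ball of responses now has radius $d$, and relative errors are unchanged.

All entries have polynomially bounded numerators and denominators. Moreover, $X_{\mathsf s}X_{\mathsf s}^T=\operatorname{diag}(4I,4\kappa^2I)$, and $\|Z^T\boldsymbol\zeta\|\ge\|\mathbf z\|\ge\|\boldsymbol\zeta\|/3$. Thus $X$ has full row rank and a polynomially bounded condition number. □

**REMARK 1.** *Since $X$ has full row rank, $\tilde Y=XW^\star$ for some $W^\star$. Suppose that $Y$ is drawn from the linear model in [9], with this $W^\star$ and Gaussian noise of standard deviation at most one. By Markov's inequality, $\|Y-\tilde Y\|_F\le d$ with probability at least $1-2/d$. Thus the difficulty does not come from an exceptional response or an exceptional value of $\lambda_1$. The data matrix is adversarial, however, and the signal-to-noise ratio is polynomially large.*

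The next theorem needs no complexity assumption. Unless $\lambda_2$ is doubly exponentially small, the variant assigns nearly equal noise levels to the two tasks, whereas the calibrated model fits one of them exactly.

**THEOREM 2.** *Let $\Lambda$ and $c$ be as in Theorem 1. For every sufficiently large $\ell$, there is a polynomially bounded pair $(X,\tilde Y)$ with $d=4\ell+15$ and $n=2\ell+8$ such that the following holds. For all $\lambda_1\in\Lambda$, all $Y$ with $\|Y-\tilde Y\|_F\le d$, and all*

$$\lambda_2\ge2^{-2^\ell},$$

*the solution $W$ of Eq. (1) and every calibrated solution $\widehat W$ satisfy $\|X(W-\widehat W)\|_F\ge c\|Y\|_F$.*

PROOF. Use the program of length zero, so that $0<\varphi\le2^{-2^\ell}$. We may take $\rho$ small enough that $\beta\ge\alpha^2$ in Eq. (12). It then suffices to treat the data in Eq. (7) with $\lambda_2\ge\varphi$.

Put $s=(\sigma_1+\sigma_2)/2$ and $\gamma=(\sigma_1-\sigma_2)/2$. By Eq. (2),

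$$\mathbf r=s\boldsymbol\theta+\gamma\bar{\boldsymbol\theta},\qquad\gamma\Delta(\boldsymbol\theta)\ge0.\tag{13}$$

The inequality holds because a task with a strictly larger residual has a dual vector of norm one. By Eq. (3), $\langle\boldsymbol\theta_{\mathsf c},\mathbf y_{\mathsf c}-\mathbf r_{\mathsf c}\rangle\ge0$. Hence

$$\gamma\Delta(\boldsymbol\theta_{\mathsf c})\le\langle\boldsymbol\theta_{\mathsf c},\mathbf r_{\mathsf c}\rangle\le\sqrt2\,\|\mathbf y_{\mathsf c}\|=O^*(\rho).\tag{14}$$

Let $T$ act on each half of $\mathbb C^4$ by $(x_1,x_2)\mapsto\mathrm i(-x_2,x_1)$. It fixes $\mathbf v$ and negates $\bar{\mathbf v}$, so $\mathbf x^-=(\mathbf x-T\mathbf x)/2$. A quarter turn permutes $\mathcal E$ up to signs. Thus $TX_{\mathsf s}=X_{\mathsf s}\Pi$ and $X_{\mathsf s}^TT=\Pi X_{\mathsf s}^T$, where $\Pi$ is $\mathrm i$ times a signed permutation matrix. Set $\mathbf q=(\mathbf w_{\mathsf s}-\Pi\mathbf w_{\mathsf s})/2$, so that $X_{\mathsf s}\mathbf q=(\mathbf y_{\mathsf s}-\mathbf r_{\mathsf s})^-$.

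The regularizer is invariant under $\Pi$ and is $\lambda_2$-strongly convex. It has the subgradient $X_{\mathsf s}^T\boldsymbol\theta_{\mathsf s}$ at $\mathbf w_{\mathsf s}$, and hence the subgradient $X_{\mathsf s}^TT\boldsymbol\theta_{\mathsf s}$ at $\Pi\mathbf w_{\mathsf s}$. Strong monotonicity, Eqs. (8), (13), and $\tilde{\mathbf y}_{\mathsf s}^-=0$ yield

$$\begin{aligned}\lambda_2\|\mathbf q\|^2&\le\langle\boldsymbol\theta_{\mathsf s}^-,\mathbf y_{\mathsf s}-\mathbf r_{\mathsf s}\rangle\\&=\langle\boldsymbol\theta_{\mathsf s}^-,\mathbf y_{\mathsf s}\rangle-s\|\boldsymbol\theta_{\mathsf s}^-\|^2-\tfrac\gamma2\Delta(\boldsymbol\theta_{\mathsf s})\\&\le\rho^2\|\boldsymbol\theta_{\mathsf s}^-\|+\tfrac\gamma2\Delta(\boldsymbol\theta_{\mathsf c}).\end{aligned}$$

If $\varphi\le\lambda_2\le\sqrt\rho$, Lemma 3 bounds the right side by $O^*(\rho^2\lambda_2)$. If $\lambda_2>\sqrt\rho$, Eq. (14) bounds it by $O^*(\rho)$. In both cases $\|\mathbf q\|=O^*(\rho^{1/4})$, and therefore $\|\mathbf r_{\mathsf s}^-\|=O^*(\rho^{1/4})$.

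Comparison with $W=0$ gives $\sigma_1+\sigma_2=O^*(1)$. By Eq. (14),

$$\|\mathbf r_{\mathsf c}\|^2\le(\sigma_1+\sigma_2)\langle\boldsymbol\theta_{\mathsf c},\mathbf r_{\mathsf c}\rangle=O^*(\rho).$$

Using Eq. (8) again, we obtain

$$|\sigma_1-\sigma_2|^2\le|\Delta(\mathbf r)|\le2\|\mathbf r_{\mathsf s}^-\|\|\mathbf r_{\mathsf s}\|+\|\mathbf r_{\mathsf c}\|^2=O^*(\rho^{1/4}).$$

Thus $|\sigma_1-\sigma_2|\le0.1$. By the proof of Theorem 1, the residual norms of a calibrated solution differ by at least $1$. The two fits are therefore at distance at least $0.9/\sqrt2\ge1/2\ge c\|\mathbf y\|$. □

A doubly exponentially small weight is always enough, for any number of tasks.

**THEOREM 3.** *Let $N=md+\sum_in_i$. Suppose that $\lambda_1$, $\epsilon>0$ and all data entries are rationals of at most $b\ge1$ bits. There is an absolute constant $C$ such that, for $0<\lambda_2\le2^{-b2^{CN}}$, the solution of Eq. (1) is within Frobenius distance $\epsilon$ of a calibrated solution.*

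PROOF. Let $\mathcal G$ be the set of $\lambda_2>0$ with this property. As $\lambda_2\to0$, the solutions remain bounded and their limit points are calibrated solutions. Hence $\mathcal G$ contains an interval $(0,\lambda')$.

Write Eqs. (2), (3) once for $\lambda_2$ and once for zero, with extra variables for the norms. This defines $\mathcal G$ by an existential formula with $O(N)$ variables and $O(N)$ polynomials of bounded degree, whose integer coefficients have $O(bN)$ bits.

By effective quantifier elimination [3, Chapter 14], such a formula is equivalent to a Boolean combination of sign conditions on univariate integer polynomials with coefficients of $b2^{O(N)}$ bits. By Cauchy's bound, their nonzero roots have modulus at least $2^{-b2^{O(N)}}$. Membership in $\mathcal G$ cannot change between zero and the smallest positive root. □

### 3.4 Discussion

Friedlander and Tseng [8] study when a small regularizer leaves the solution of a convex program optimal, and bound the error otherwise. Error bounds for group lasso problems are given in [17], and the stability of the single-task square-root lasso is studied in [5]. The constants in these results depend on the instance. Theorem 2 shows that, for two calibrated tasks, any bound on the change in the fit of the form $C\lambda_2^{\,a}$ with fixed $a>0$ can require a doubly exponential $C$.

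The closest hardness result that we know for convex optimization is due to Tarasov and Vyalyi [16], who reduce PosSLP to exact semidefinite feasibility. Bodirsky et al. [6] reduce stochastic games to the same problem. Theorem 1 needs only constant accuracy, and it concerns the fitted values of an unconstrained sum of Euclidean norms. Bastounis et al. [2] prove barriers for computing lasso-type minimizers from inexact input, whereas our inputs are exact.

Several ideas in our proofs come from earlier work. Etessami and Yannakakis [7] use PosSLP to separate approximate optimality from proximity to an exact solution, for Nash equilibria. Computing with unit-length constraints in the plane goes back to Kempe's linkages [11]. Repeated squaring is the mechanism of Khachiyan's examples in semidefinite programming (see [6]). Simulating arithmetic through Taylor expansions at a tiny scale appears in [14]. The argument for Theorem 3 is standard; compare [6, Theorem 5.1]. The new ingredient is the switch block. It keeps the two dual norms exactly tied over an open set of responses and parameters, so that an arbitrarily small imbalance decides which task is fitted exactly.

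## 4. RANDOM TASK WEIGHTS

Perturbing $Y$ and $\lambda_1$ does not break this tie. We now show that perturbing the radii of the piecewise sphere does. Multiply the loss of task $i$ in Eq. (1) by a weight $\omega_i$, which amounts to replacing its data by $(\omega_iX_i,\omega_i\mathbf y_i)$.

**THEOREM 4.** *Let the data be arbitrary, with $S=\sum_i\|\mathbf y_i\|>0$. Let $\omega_1,\cdots,\omega_m$ be independent and uniform on $[1,1+\delta]$, where $0<\delta\le1$. Let $W$ solve the weighted problem with $\lambda_2>0$. Then, for every task $i$,*

$$\mathbb E\,\sup_{\widehat W}\|X_i(\mathbf w_i-\widehat{\mathbf w}_i)\|\le\frac9{\lambda_1}\sqrt{\frac{\lambda_2S^3}{\delta}},$$

*where $\widehat W$ ranges over the calibrated solutions with the same weights.*

PROOF. Let $f(W)=\sum_k\omega_k\sigma_k+\lambda_1\|W\|_{1,2}$, and let hats denote quantities belonging to $\widehat W$. Comparison with zero gives $\sigma_i,\hat\sigma_i\le2S$ and $\|\widehat W\|_F\le2S/\lambda_1$. Hence

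$$f(W)-f(\widehat W)\le\eta:=2\lambda_2S^2/\lambda_1^2.$$

It suffices to prove the bound $6\sqrt{S\eta/\delta}$. This is trivial if $\eta\delta>S$, so we may assume that $t:=\sqrt{\eta\delta/(4S)}\le1/2$.

We first control the residual norm by the standard device of averaging the slopes of a concave function. Fix the other weights, and let $V(x)$ be the minimum of $f$ when $\omega_i=x$. Put $D(x)=(V(x)-V(x-t))/t\ge0$. Evaluating the objectives for $\omega_i\pm t$ at $\widehat W$ and at $W$ gives

$$D(\omega_i+t)\le\hat\sigma_i\le D(\omega_i),\qquad D(\omega_i+t)-\frac\eta t\le\sigma_i\le D(\omega_i)+\frac\eta t.$$

For $x\in[1,1+t]$, the number $D(x)$ is at most the $i$-th residual norm of a minimizer at weight $x-t\ge1/2$. This norm is at most $4S$. Integrating over $\omega_i$, we obtain

$$\mathbb E\sup_{\widehat W}|\sigma_i-\hat\sigma_i|\le\frac1\delta\int_1^{1+t}D(x)\,dx+\frac\eta t\le\frac{4St}\delta+\frac\eta t=4\sqrt{\frac{S\eta}\delta}.\tag{15}$$

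We next control the direction. Eqs. (2), (3) for the weighted calibrated problem give vectors with $\|\hat{\boldsymbol\theta}_k\|\le1$ and $\hat{\mathbf r}_k=\hat\sigma_k\hat{\boldsymbol\theta}_k$ such that

$$\lambda_1\|W\|_{1,2}\ge\sum_k\omega_k\hat{\boldsymbol\theta}_k^TX_k\mathbf w_k,$$

with equality at $\widehat W$. Thus $\sum_k\omega_k(\sigma_k-\hat{\boldsymbol\theta}_k^T\mathbf r_k)\le\eta$, and every term of this sum is nonnegative. Consequently,

$$\|\mathbf r_i-\hat{\mathbf r}_i\|^2=(\sigma_i-\hat\sigma_i)^2+2\hat\sigma_i(\sigma_i-\hat{\boldsymbol\theta}_i^T\mathbf r_i)\le(\sigma_i-\hat\sigma_i)^2+4S\eta.$$

Combining this with Eq. (15) proves the bound. □

**REMARK 2.** *The dual algorithm of [9] applies to the reweighted data without change. Take $\lambda_2$ of order $\delta\epsilon^2\lambda_1^2/S^3$ and start from $\boldsymbol\theta=0$. By [9, Theorem 3], $O(\sqrt m\max_i\|X_i\|_2^2/(\lambda_2\epsilon))$ iterations give expected error $\epsilon$ per task. The target here is the reweighted calibrated fit, which need not be close to the unweighted one.*

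**REMARK 3.** *Random weights are unnecessary when the selected features leave part of each response unexplained. Suppose that $\mathbf y_i$ has distance $\nu>0$ from the span of the columns selected by $W$ or $\widehat W$, and let $\eta$ bound the objective gap as above. The two unit residual directions then differ by some $\chi$ with*

$$\nu|1/\sigma_i-1/\hat\sigma_i|\le\chi\le\sqrt{2\eta/\sigma_i}.$$

*Hence $\|\mathbf r_i-\hat{\mathbf r}_i\|\le2(\hat\sigma_i/\nu)\sqrt{2\sigma_i\eta}$. Our lower bounds concern the regime in which the selected features span the responses, or nearly so. They do not conflict with the experiments in [9].*

## 5. CONCLUSIONS

In this paper, we determine what is needed to pass from the squared norm variant back to calibrated multi-task feature learning. In the worst case, the weight of the regularizer must be doubly exponentially small, and approximating the calibrated fit is PosSLP-hard. Both effects occur with two tasks and persist over an open set of responses and sparsity parameters. Random task weights reduce the requirement on the regularizer to a polynomial one. We have not proved a matching complexity upper bound, and we leave open whether a PosSLP oracle suffices to compute the calibrated fit in polynomial time.

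## APPENDIX

### A. Proof of Lemma 1

Put $z_k=e^{\mathrm i\varphi_k}$, $z_k'=\mathrm iz_k$, $\varphi_0=0$ and $\varphi_1=\varepsilon$. Each twin equals $\mathrm i$ times its gate, and the input gate equals $\mathrm i$. Only the arithmetic gates remain to be checked. With argument angles $\alpha,\beta$ and output angle $x$, they have modulus one when, respectively,

$$|\mathrm i+e^{\mathrm ix}-e^{\mathrm i\alpha}\mp(e^{\mathrm i\beta}-1)|^2-1=0,$$

$$|e^{\mathrm i\alpha}+e^{\mathrm i\beta}-1+\mathrm i(e^{\mathrm ix}-1)|^2-1=0.$$

The first left side has linear part $2(x-\alpha\mp\beta)$. The second has linear part $-2x$, and at $x=0$ it equals

$$2+2\cos(\alpha-\beta)-2\cos\alpha-2\cos\beta.$$

This function has quadratic part $2\alpha\beta$ and vanishes when $\alpha\beta=0$. The analytic implicit function theorem gives solutions $x=S_\pm(\alpha,\beta)$ and $x=M(\alpha,\beta)$, with $M$ divisible by $\alpha\beta$. Hence there is an absolute constant $C_1\ge1$ such that, near the origin,

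$$|S_\pm-(\alpha\pm\beta)|\le C_1(\alpha^2+\beta^2),\qquad|M-\alpha\beta|\le C_1|\alpha\beta|(|\alpha|+|\beta|).\tag{16}$$

Starting from $\varepsilon\in(0,2\rho]$, apply $\ell$ squaring gates. For small $\rho$, each sends an angle $\alpha$ into $(0,2\alpha^2]$. The resulting angle $\xi$ satisfies

$$0<\xi\le(4\rho)^{2^\ell}\le\rho\,2^{-2^\ell}.$$

This proves the lemma for $L=0$.

For $L>0$, we construct layers $l=0,\cdots,L$. Layer $l$ represents each of $a_0,\cdots,a_l$ by a register with angle $\xi^{2^l}(a_k+e_{l,k})$. Layer $0$ is the register with angle $\xi$.

To form layer $l$, multiply each register of layer $l-1$ by the register representing $a_0=1$. If $a_l$ is a product, apply one more product gate. If it is a sum or difference, apply the corresponding gate and then multiply by the register representing $1$ in layer $l-1$. This uses $O(L^2)$ gates and satisfies (a).

Let $B=2^{2^L}$, which bounds every $|a_k|$, and let $e_l=\max_k|e_{l,k}|$. Suppose that $e_{l-1}\le1$ and $8C_1B^2\xi\le1$. By Eq. (16), every argument of a product gate in layer $l$ represents its integer with error at most

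$$e'=2e_{l-1}+8C_1B^2\xi\le3.$$

Applying Eq. (16) again gives, for an absolute constant $C_2\ge1$,

$$e_l\le(2B+3)e'+54C_1B^3\xi\le C_2(Be_{l-1}+B^3\xi).$$

If $C_0$ is large enough, then $\ell\ge2L+C_0$ implies $2^{2^\ell}\ge16C_1(2C_2B)^LB^2$. Since $e_0=0$, induction yields $e_l\le(2C_2B)^lB^2\xi\le1/2$ for all $l\le L$. All angles in these layers have magnitude at most $3B\xi\le\rho$, which proves (b). Since $|a_L|\ge1$, the last angle has the sign of $a_L$, which proves (c). □

### B. One Task

**THEOREM 5.** *For $m=1$ and rational data, the calibrated fit can be computed to accuracy $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$.*

PROOF. As in the scaled lasso [15], we treat the residual norm as a parameter. For $\sigma>0$, let $\boldsymbol\theta(\sigma)$ be the projection of $\mathbf y/\sigma$ onto the polyhedron $\{\boldsymbol\theta:\|X^T\boldsymbol\theta\|_\infty\le\lambda_1\}$. For rational $\sigma$, it can be computed exactly in polynomial time, since convex quadratic programming can [12]. The projection conditions give a vector $\mathbf w(\sigma)$ that satisfies Eq. (3) with $\lambda_2=0$ and has residual $\sigma\boldsymbol\theta(\sigma)$.

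Write $\boldsymbol\theta=\boldsymbol\theta(\sigma)$ and $\boldsymbol\theta'=\boldsymbol\theta(\sigma')$. Monotonicity of the normal cone gives $\langle\boldsymbol\theta-\boldsymbol\theta',\sigma\boldsymbol\theta-\sigma'\boldsymbol\theta'\rangle\le0$, that is,

$$(\sigma+\sigma')\|\boldsymbol\theta-\boldsymbol\theta'\|^2\le(\sigma-\sigma')(\|\boldsymbol\theta'\|^2-\|\boldsymbol\theta\|^2).\tag{17}$$

Thus $\|\boldsymbol\theta(\sigma)\|$ is nonincreasing. Let $\hat\sigma=\inf\{\sigma>0:\|\boldsymbol\theta(\sigma)\|\le1\}$, which is at most $\|\mathbf y\|$.

If $\hat\sigma>0$, then $\|\boldsymbol\theta(\hat\sigma)\|=1$ by continuity, so $\mathbf w(\hat\sigma)$ is a calibrated solution. If $\hat\sigma=0$, then $\lambda_1\|\mathbf w(\sigma)\|_1\le\boldsymbol\theta(\sigma)^T\mathbf y\le\|\mathbf y\|$. Any limit point as $\sigma\to0$ then satisfies Eqs. (2), (3) with zero residual. In either case, $\lim_{\sigma\downarrow\hat\sigma}\sigma\boldsymbol\theta(\sigma)$ is a calibrated residual.

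For $\sigma>\sigma'>\hat\sigma$, Eq. (17) gives $(\sigma+\sigma')\|\boldsymbol\theta-\boldsymbol\theta'\|\le2(\sigma-\sigma')$. Hence

$$\|\sigma\boldsymbol\theta-\sigma'\boldsymbol\theta'\|\le3(\sigma-\sigma').$$

Bisection with the exact test $\|\boldsymbol\theta(\sigma)\|^2\le1$ finds a positive $\sigma\in[\hat\sigma,\hat\sigma+\epsilon/3]$ in polynomial time. The vector $\mathbf y-\sigma\boldsymbol\theta(\sigma)$ is the required fit. □
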